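# How many layers do several goals need? Robust goal-reaching with background risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a single goal, a background risk of unknown dependence is known to preserve the form of the optimal goal-reaching strategy: one digital option, or one reinsurance layer. We ask how many options or layers are needed when the objective is a weighted sum of the probabilities of reaching $k$ goals. For a bounded loss and a premium with a continuous, strictly increasing distortion, we find the exact maximal number of layers, taken over all goal levels, wealth levels and distributions. It is an arithmetic function $N(\beta)$ of the weights $\beta$, and it equals $k$ only for equal weights. The weights $(0.33,0.34,0.33)$ give $N(\beta)=100$. For three goals there is no finite bound precisely when $\beta_1\le\beta_3$ and $\beta_1/\beta_2$ is irrational. In a complete market with an atomless, integrable pricing kernel, finitely many digital options always suffice, even when $N(\beta)=\infty$. In suitable markets, however, two goals already force $\lceil1/\beta_1\rceil$ of them.

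**Keywords:** Background risk; Dependence uncertainty; Multiple goals; Layer reinsurance; Digital options

## 1 Introduction

Investors and insurers seldom have just one target. A pension fund distinguishes a minimum funding level from full funding. An insurer wants to remain solvent, to avoid regulatory intervention and to keep its rating. A common way to combine such targets is to maximize a weighted sum of the probabilities of reaching them (Das et al., 2022; Campbell et al., 2026).

The one-goal problem has very simple solutions. The investor buys a digital option (Browne, 1999; He and Zhou, 2011), and the insurer buys a single layer. Chi, Xu and Zhuang (2021) add a background risk whose distribution is known but whose dependence on the other risk is not, and they optimize against the worst dependence. They find that both forms survive. With $k$ goals and no background risk, $k$ options or layers are enough (Remark 3.1). One might therefore expect $k$ to remain enough under dependence uncertainty. Chi, Xu and Zhuang list random targets among possible extensions, and an independent target with $k$ values leads to our criterion. To our knowledge, the number of options or layers has not been studied.

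Later work on such background risks treats concave utility. See Li et al. (2023) and Chen and Xu (2026) for portfolios, and Fan and Xu (2026) for insurance. In those models a rearrangement inequality identifies the worst dependence. For one goal, the worst case is given by the bound of Makarov (1981) and Rüschendorf (1982). Neither tool applies to several goals: the utility is a step function, and the one-goal bounds need not be attained together (Firpo and Ridder, 2019). The closest probabilistic work is that of Chaudhary and Khandelwal (2026). They describe the laws of a sum of two uniform variables through staircase dual potentials, and they count the steps needed to exclude certain laws. Their count depends on the spacing of atoms. Ours concerns optimal decisions with arbitrary marginals and depends on the weights.

In this paper we show that the answer is arithmetic. Let $\beta_1,\dots,\beta_k$ be the weights, listed from the lowest goal to the highest and summing to one, and put $\alpha_j=\beta_1+\dots+\beta_j$. Let $\mathcal S$ be the set of points that can be reached from $0$ by steps $\pm\alpha_1,\dots,\pm\alpha_k$ without leaving $[0,1]$. Define
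$$N(\beta):=\#\mathcal S-1\in\{k,k+1,\dots\}\cup\{\infty\}.$$

For a bounded loss and any fixed distortion premium with a continuous, strictly increasing distortion, the largest number of layers that can be needed is exactly $N(\beta)$ (Theorems 3.1 and 3.2). Thus $k$ layers are always enough if and only if the goals are equally weighted.

For portfolio selection with an atomless, integrable pricing kernel, $N(\beta)$ bounds the number of digital options. Moreover, finitely many options suffice even when $N(\beta)=\infty$ (Theorem 2.1). For two goals we construct markets that require $\lceil1/\beta_1\rceil$ options (Theorem 2.2). This matches the upper bound when $1/\beta_1$ is an integer, and is within a factor of two of it otherwise.

Sections 2 and 3 treat portfolio selection and reinsurance, and Section 4 concludes. Appendix A evaluates $N(\beta)$. Appendix B solves the worst-case problem that underlies both models.

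#### Notation

Fix goals $\xi_1<\dots<\xi_k$ and positive weights as above, and let $\alpha_0=0$. Put $u(z)=\sum_j\beta_j\mathbf 1_{\{z\ge\xi_j\}}$, so that
$$u(z)\le\alpha_j\iff z<\xi_{j+1},\qquad 0\le j<k. \tag{1.1}$$
The background risk $Y$ has an arbitrary distribution function $F_0$. A position $Z$ is evaluated by
$$J(Z):=\inf_{Y\sim F_0}\sum_{j=1}^k\beta_j\,\mathbb P(Z-Y\ge\xi_j)=\inf_{Y\sim F_0}\mathbb E[u(Z-Y)],$$
where the infimum runs over all joint laws with the given marginals. Monotonicity is meant in the weak sense unless stated otherwise.

Let $\mathcal D$ be the set of pairs of increasing functions $\phi,\psi:\mathbb R\to[0,1]$, with $\phi$ right-continuous, such that
$$\phi(x)-\psi(y)\le u(x-y)\quad\text{for all }x,y.$$
By Lemma B.1, $J(Z)$ is the maximum of $\mathbb E[\phi(Z)]-\mathbb E[\psi(Y)]$ over $\mathcal D$. By Theorem B.3, when $N(\beta)<\infty$ some maximizing pair takes its values in $\mathcal S$.

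## 2 Portfolio selection

### 2.1 Model setting

We consider a complete market with horizon $T$, terminal information $\mathcal F_T$ and pricing kernel $\rho>0$. After the usual martingale reduction, an investor with endowment $x_0>0$ solves
$$\sup_X\ J(X)\quad\text{s.t.}\quad\mathbb E[\rho X]\le x_0,\quad X\ge0,\quad X\text{ is }\mathcal F_T\text{-measurable}. \tag{2.1}$$

**Assumption 2.1.** The kernel $\rho$ is integrable and has a continuous distribution function.

### 2.2 Optimal solutions

**Theorem 2.1.** *Under Assumption 2.1, for any goals, weights and $F_0$, Problem (2.1) has a solution*
$$X^*=\sum_{i=1}^n\kappa_i\mathbf 1_{\{\rho\le c_i\}},\qquad\kappa_i>0,\quad c_i\in[0,\infty],$$
*where $n$ is finite and $n\le N(\beta)$.*

The main point is finiteness when $N(\beta)=\infty$. Optimality places the corners of $\phi$ on a concave curve, where any given vector joins at most one pair of corners. If the values of $\phi$ accumulated, this would leave room to perturb $\phi$ in two opposite directions.

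*Proof.* **Step 1: choice of an optimizer.** By the Hardy–Littlewood inequality, a feasible payoff can be replaced by a feasible decreasing function of $\rho$ with the same law (He and Zhou, 2011). Call $(X,\phi,\psi)$ a *triple* if $X$ is such a payoff and $(\phi,\psi)\in\mathcal D$. Its value is $\mathbb E[\phi(X)]-\mathbb E[\psi(Y)]$. By Lemma B.1, the supremum of these values is the value of (2.1).

By Helly's theorem and Fatou's lemma, any sequence of such payoffs has a subsequence converging almost surely to another one. Lemma B.2 then shows that optimal triples exist and that
$$\Gamma(\phi):=\int_{\mathbb R}\sqrt{\phi(x)}\,e^{-|x|}\,dx$$
attains its minimum over them.

Suppose that in some optimal triple $\phi$ has finite range, with positive jump points $a_1<\dots<a_n$. Put $a_0=0$ and $X^*=\sum_i(a_i-a_{i-1})\mathbf 1_{\{X\ge a_i\}}$. Then $X^*\le X$ and $\phi(X^*)=\phi(X)$, so $X^*$ is optimal, and it has the required form. If $N(\beta)<\infty$, Theorem B.3 supplies such a triple with $n\le N(\beta)$.

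It therefore suffices to fix an optimal triple minimizing $\Gamma$ and to prove that $\phi$ has finite range.

Let $K$ be the support of the law of $X$, and put $\phi_K(x)=\sup\{\phi(z):z\in K,\ z\le x\}$, with $\sup\emptyset=0$. This function is increasing and right-continuous, is at most $\phi$, and equals $\phi$ on $K$. Hence $(X,\phi_K,\psi)$ is optimal, and minimality of $\Gamma$ gives $\phi=\phi_K$. In particular, every positive value of $\phi$ is attained on $K$.

**Step 2: concavity.** We use the classical concavification argument (Aumann and Perles, 1965). The payoff $X$ maximizes $\mathbb E[\phi(\cdot)]$ under the budget constraint. By Lyapunov's convexity theorem, the value of this problem is concave in the budget. It thus has a supergradient $\lambda\ge0$ at $x_0$, and $X$ maximizes $\mathbb E[\phi(X')-\lambda\rho X']$ over all $X'\ge0$ of finite cost. Changing $X$ to a rational constant on an event, and using right-continuity, we obtain
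$$X\in\operatorname*{argmax}_{x\ge0}\{\phi(x)-\lambda\rho x\}\quad\text{a.s.} \tag{2.2}$$
If $\lambda=0$, then $\phi=\sup\phi$ on $K$, so $\phi$ has at most two values. Assume $\lambda>0$.

Let $\hat\phi$ be the infimum of the affine majorants of $\phi$ on $[0,\infty)$. It is concave and continuous. By (2.2), almost surely $\hat\phi(X)=\phi(X)$ and $\lambda\rho$ is a supergradient of $\hat\phi$ at $X$. Since $\phi$ is upper semicontinuous, $\phi=\hat\phi$ on $K$. Since $\rho$ has no atoms, $K$ meets no open subinterval of $(0,\infty)$ on which $\hat\phi$ is affine. Consequently, for all $d>0$ and $e\in\mathbb R$,
$$\#\{x\in K:\ x+d\in K,\ \phi(x+d)-\phi(x)=e\}\le1. \tag{2.3}$$
Indeed, two solutions $x<x'$ would make the concave function $\hat\phi$ affine on $(x,x'+d)$, which contains $x'\in K$.

**Step 3: accumulation values.** Suppose that $\phi$ has infinite range. Then its values accumulate somewhere from above or from below. Accordingly, let $U_\epsilon(c)$ denote $(c,c+\epsilon)$ for all $c$, or $(c-\epsilon,c)$ for all $c$. Put $L_\epsilon(c)=\phi^{-1}(U_\epsilon(c))$ and
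$$A=\{s:\ L_\epsilon(s)\ne\emptyset\text{ for every }\epsilon>0\}\ne\emptyset.$$
For $s\in A$, the intervals $L_\epsilon(s)$ are nested, meet $K$ and have empty intersection. They therefore shrink to a point $x(s)\in K\cup\{\infty\}$. If $x(s)$ is finite, then $\phi(x(s))=s$, because $\phi=\hat\phi$ on $K$. Otherwise $s=\sup\phi$.

Join $s,s'\in A$ by an edge if, for some $0\le i<j<k$,
$$s'=s+\alpha_j-\alpha_i,\qquad x(s')=x(s)+\xi_{j+1}-\xi_{i+1}.$$
Both points are then finite, since at most one $s$ has $x(s)=\infty$. By (2.3), each pair $(i,j)$ contributes at most one edge. Every connected component is therefore finite. Fix a component $B$, and put
$$B'=\{s-\alpha_i+\alpha_j:\ s\in B,\ 0\le i,j<k\}\cup\{0,1\}.$$
Choose $\epsilon$ so small that the following hold, and then drop it from the notation.

- (a) Distinct points of $B'$ are more than $2\epsilon$ apart.
- (b) $L(c)=\emptyset$ for $c\in B'\setminus A$.
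- (c) For $s,s'\in B'\cap A$ and $0\le i,j<k$, the closures of $L(s)-\xi_{i+1}$ and $L(s')-\xi_{j+1}$ meet only if $x(s)-\xi_{i+1}=x(s')-\xi_{j+1}$.

**Step 4: the perturbation.** Let $h_c(t)=\operatorname{dist}(t,\mathbb R\setminus U(c))$ and $h=\sum_{s\in B}h_s$. The maps $t\mapsto t\pm h(t)$ are continuous and increasing. They fix $0$, $1$ and the endpoints of every $U(c)$ with $c\in B'$. Define
$$\phi_\pm=\phi\pm h\circ\phi,\qquad\psi_\pm(y)=\sup_x\big(\phi_\pm(x)-u(x-y)\big)^+.$$
Then $(\phi_\pm,\psi_\pm)\in\mathcal D$. We claim that
$$\psi_++\psi_-\le2\psi. \tag{2.4}$$

Fix $y$ and put $t=\psi(y)$. Call $x$ *critical* if $u(x-y)=\alpha_i$ with $i<k$, and $\phi(x)$ and $t+\alpha_i$ lie in the same interval $U(s)$ with $s\in B$.

If $x$ is not critical, then $\phi_\pm(x)\le t+u(x-y)$. This is clear if $u(x-y)=1$ or $h(\phi(x))=0$. Otherwise $\phi(x)\in U(s)$ for some $s\in B$, and $t+u(x-y)\ge\sup U(s)\ge\phi_\pm(x)$. Hence (2.4) holds at $y$ if there is no critical point.

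Now let $x$ be critical, with $i$ and $s$ as above, and put $c=s-\alpha_i$. Then $t\in U(c)$, and $U(c)\subset(0,\infty)$ by (a). We show that
$$\psi_\pm(y)\le t\pm h_c(t), \tag{2.5}$$
which implies (2.4) at $y$. The right-hand side is at least $\inf U(c)\ge0$. So we need only consider points $x'$ with $u(x'-y)=\alpha_j$ and $j<k$. Put $s'=c+\alpha_j\in B'$, so that $\phi(x')\le t+\alpha_j\in U(s')$.

If $\phi(x')\notin U(s')$, then $\phi(x')\le\inf U(s')$. Hence $\phi_\pm(x')-\alpha_j\le\inf U(c)$, as required.

If $\phi(x')\in U(s')$, then $s'\in A$ by (b). For $z\in[x',y+\xi_{j+1})$, (1.1) gives $\phi(x')\le\phi(z)\le t+\alpha_j$. Thus $y+\xi_{j+1}$ lies in the closure of $L(s')$. In the same way, $y+\xi_{i+1}$ lies in the closure of $L(s)$. By (c), $s'$ equals $s$ or is joined to it, so $s'\in B$. Therefore
$$\phi_\pm(x')-\alpha_j=(\mathrm{id}\pm h_c)(\phi(x')-\alpha_j)\le t\pm h_c(t).$$
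This proves (2.5).

By (2.4), the average value of the two triples $(X,\phi_\pm,\psi_\pm)$ is at least the optimal value, so both are optimal. The functions $\phi_+$ and $\phi_-$ differ at some point, and hence on an interval by right-continuity. Strict concavity of the square root gives $\Gamma(\phi_+)+\Gamma(\phi_-)<2\Gamma(\phi)$, a contradiction. $\square$

The number of options cannot be bounded in terms of the number of goals.

**Theorem 2.2.** *Let $k=2$, with any goals and weights. There exist a complete one-stock Brownian market satisfying Assumption 2.1 and having a bounded market price of risk, an endowment $x_0$, and a continuous $F_0$, such that every solution of (2.1) takes at least $\lceil1/\beta_1\rceil$ positive values.*

*Proof.* After shifting $Y$ and rescaling money, $\xi_1=0$ and $\xi_2=1$. Put $n=\lceil1/\beta_1\rceil$ and $s_i=(1-(n-i)\beta_1)^+$. Then $0=s_0<\dots<s_n=1$ belong to $\mathcal S$, which is finite by Proposition A.1. Let $\gamma$ be the smallest gap in $\mathcal S$, and let $C=100/\gamma^2$.

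**Step 1: a discrete kernel.** Define levels $a_i$ and probabilities $\mu_i$, for $1\le i\le n$, by
$$a_1=1,\qquad a_{i+1}=Ca_i^2,\qquad\mu_{i-1}=\frac{\mu_i}{Ca_i},\qquad\sum_i\mu_i=1.$$
Put $a_{n+1}=\infty$, $e_i=\mu_i/a_i$ and $\nu_i=e_i/\sqrt C$. Then $\nu_i\le\mu_i$ and $\sum_{i<m}\mu_i\le2e_m/C$.

Partition the space into events $E_i$ of probability $\mu_i$, and let $\rho^\circ=1/a_i$ on $E_i$. Let $Y=a_i$ with probability $\nu_i$, and $Y=0$ otherwise. We show that $X^\circ=1/\rho^\circ$ is the unique solution for the kernel $\rho^\circ$ and $x_0=1$.

The pair $\phi^\circ=\sum_i(s_i-s_{i-1})\mathbf 1_{[a_i,\infty)}$, $\psi^\circ(y)=\phi^\circ(y-)$ lies in $\mathcal D$, because the jumps are at most $\beta_1$ and more than one unit apart. Hence
$$J(X^\circ)\ge v:=\sum_i(\mu_is_i-\nu_is_{i-1}).$$
Let $X$ be feasible with $J(X)\ge v$, and let $(\phi,\psi)$ be an $\mathcal S$-valued maximizing pair for $X$. For every $\lambda\ge0$, the budget constraint gives
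$$0\le\sum_i\mathbb E[D_i(X)\mathbf 1_{E_i}]-\sum_i\nu_i\big(\psi(a_i)-s_{i-1}\big), \tag{2.6}$$
where $D_i(x)=\phi(x)-s_i-\lambda(x/a_i-1)$ for $x\ge0$.

We prove $\psi(a_m)=s_{m-1}$ by downward induction on $m$. Assume it for all indices above $m$. Then $\phi\le s_i$ on $[0,a_{i+1})$ for $i\ge m$. For $2/(Ca_m)\le\lambda\le\gamma/2$ we have three bounds.

- For $i\ge m$ and $x\ge a_{i+1}$, we have $D_i(x)\le1-\lambda(Ca_i-1)\le-\lambda$.
- For $i>m$, we have $D_i(x)\le0$, strictly unless $x=a_i$. Indeed, $D_i\le-\gamma+\lambda$ below $a_i$, and $D_i(x)\le-\lambda(x/a_i-1)$ on $[a_i,a_{i+1})$.
- The terms of (2.6) with $i<m$ total at most $3\sum_{i<m}\mu_i\le6e_m/C$.

Suppose $\psi(a_m)>s_{m-1}$, and take $\lambda=2/(Ca_m)$. Then $D_m\le\lambda$, so the right-hand side of (2.6) is at most
$$e_m\big(8/C-\gamma/\sqrt C\big)<0.$$

Suppose $\psi(a_m)<s_{m-1}$, and take $\lambda=\gamma/2$. Then $m\ge2$, and for $x<a_m+1$ we have $\phi(x)\le\psi(a_m)+\beta_1\le s_m-\gamma$. It follows that $D_m\le-\lambda/a_m$ everywhere. The right-hand side of (2.6) is then at most
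$$e_m\big(-\gamma/2+1/\sqrt C+6/C\big)<0.$$

Both cases are impossible, so the induction is complete. Now take $\lambda=\gamma/2$. The second bound above holds for every $i$, and (2.6) forces $X=a_i$ on $E_i$.

**Step 2: smoothing.** Write $\rho^\circ=f^\circ(W_T)$, where $W$ is a Brownian motion and $f^\circ$ is a decreasing step function. Choose smooth, strictly decreasing Lipschitz functions $f_l\to f^\circ$ a.e., uniformly bounded above and away from zero.

Each $\rho_l=f_l(W_T)$ is the kernel of a market of the stated kind. To see this, put $G(t,x)=\mathbb E[f_l(x+W_{T-t})]$. Take the interest rate $-T^{-1}\log G(0,0)$, unit volatility, and the bounded market price of risk $-\partial_x\log G(t,W_t)$.

In market $l$, use the endowment $\mathbb E[\rho_lX^\circ]$, which tends to $1$. Use the background risk $Y-U/l$, where $U$ is independent of $Y$ and uniform on $(0,1)$. Since $X^\circ$ is feasible, the optimal value is at least $v$.

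Suppose that infinitely many of these problems have a solution with fewer than $n$ positive values. Rearrange these solutions as increasing functions of $W_T$. By Helly's theorem and Fatou's lemma, a subsequence converges almost surely to a payoff $X$ with $\mathbb E[\rho^\circ X]\le1$ and fewer than $n$ positive values. Lemma B.2 gives $J(X)\ge v$, contradicting Step 1. $\square$

**Remark 2.1.** For $\beta=(1/n,1-1/n)$ we have $N(\beta)=n$. For these weights, the largest number of digital options that can be needed is therefore exactly $n$.

## 3 Optimal reinsurance design

### 3.1 Model setting

An insurer with initial wealth $w_0$ faces a loss $X\ge0$ with finite essential supremum $M$. A contract is a function in
$$\mathcal I=\{I:[0,M]\to\mathbb R\mid I(0)=0,\ I\text{ is increasing and 1-Lipschitz}\}.$$
Its premium is
$$\pi(I)=(1+\varrho)\int_0^\infty g\big(\mathbb P(I(X)>z)\big)\,dz,$$
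where $\varrho\ge0$ and $g$ is increasing, with $g(0)=0$ and $g(1)=1$. The insurer solves
$$\sup_{I\in\mathcal I}J(Z_I),\qquad Z_I:=w_0-X+I(X)-\pi(I). \tag{3.1}$$
A contract *has $n$ layers* if it has slope one on $n$ disjoint, nondegenerate closed intervals and slope zero elsewhere.

### 3.2 Optimal contracts with background risk

The upper bound combines Theorem B.3 with a standard construction of layer contracts (see, e.g., Chi and Tan, 2013).

**Theorem 3.1.** *Problem (3.1) has a solution. If $N(\beta)<\infty$, it has a solution with at most $N(\beta)$ layers.*

*Proof.* The set $\mathcal I$ is compact in the uniform norm, and $\pi$ is continuous on it. Lemma B.2 therefore yields a solution $I$.

Suppose $N(\beta)<\infty$, and take an $\mathcal S$-valued maximizing pair $(\phi,\psi)$ for $Z_I$. For each jump point $a\le w_0-\pi(I)$ of $\phi$, take the largest $y\in[0,M]$ with $w_0-y+I(y)-\pi(I)\ge a$. List these points as $y_1\le\dots\le y_n$, where $n\le N(\beta)$, and put $y_0=0$.

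Let $\tilde I$ have slope one on the intervals $[\,y_i-I(y_i)+I(y_{i-1}),\ y_i\,]$ and slope zero elsewhere. Then $\tilde I\le I$, with equality at each $y_i$. In particular, $\pi(\tilde I)\le\pi(I)$.

If $Z_I\ge a$ for a jump point $a$, then $X\le y_i$ for the corresponding $i$, and
$$Z_{\tilde I}\ge w_0-y_i+I(y_i)-\pi(I)\ge a.$$
Thus $\phi(Z_{\tilde I})\ge\phi(Z_I)$, and Lemma B.1 gives $J(Z_{\tilde I})\ge J(Z_I)$. $\square$

**Remark 3.1.** If $Y=0$, then $(u,\mathbf 1_{(0,\infty)})$ is a maximizing pair for every position. The proof above, and Step 1 of Theorem 2.1, then show that $k$ layers or $k$ digital options suffice, whatever the weights.

The bound in Theorem 3.1 is sharp for every weight vector.

**Theorem 3.2.** *Let $\varrho\ge0$, and let $g$ be continuous and strictly increasing. Fix any weights $\beta$ and any integer $n$ with $1\le n\le N(\beta)$. There exist goal levels, an initial wealth, a finitely valued loss and a continuous $F_0$ for which Problem (3.1) has a unique solution, and this solution has exactly $n$ layers.*

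*Proof.* **Step 1: goals and background risk.** Take $\xi_{j+1}=\alpha_j$ for $0\le j<k$. Starting from $\{0,1\}$ and adding one neighbouring point of $\mathcal S$ at a time, choose
$$\mathcal S'=\{1=s_1>\dots>s_n>s_{n+1}=0\}\subset\mathcal S$$
that is connected by steps $\pm\alpha_j$ within $\mathcal S'$. Let
$$Q=\{s-\alpha_j:\ s\in\mathcal S',\ 0\le j\le k\}\cap[0,1]\ \supset\ \mathcal S'.$$
For $t\in Q$, let $t^+$ be the next point of $Q\cup\{2\}$. Put $\gamma=\frac12\min_t(t^+-t)\le\frac12$.

Form a bipartite graph on disjoint copies of $\mathcal S'$ and $Q$, joining $s$ to $t$ when $s-t\in\{\alpha_0,\dots,\alpha_k\}$. This graph is connected. Indeed, every $t$ has a neighbour, and two points $s$ and $s-\alpha_j$ of $\mathcal S'$ share the neighbour $s-\alpha_j\in Q$.

Choose $0<p<p'<1$ with
$$1-\gamma/4\le(1+\varrho)g(p)<(1+\varrho)g(p')<1.$$
Define a probability $P$ on the edges by putting mass $p$ on $(0,0)$ and mass $1-p'$ on $(1,1)$, and spreading the remaining mass evenly over all edges. Let $\mu$ and $\nu$ be its marginals, and let $v=\sum P(s,t)(s-t)$.

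The background risk has *type* $t$ with probability $\nu(t)$. Given type $t$, it is uniform on $(t^+-\gamma,t^+)$. For $s\in\mathcal S'$, $z\in[s,s+\gamma]$ and $y$ of type $t$, we have
$$u(z-y)=\min\{\alpha_j:\ \alpha_j\ge s-t\}. \tag{3.2}$$
To check this, note that if $s-t\le\alpha_j$, then $z-y<s+2\gamma-t^+\le\alpha_j$. If $s-t>\alpha_j$, then $s-\alpha_j$ is a point of $Q$ above $t$, so $z-y>s-t^+\ge\alpha_j$. Now apply (1.1).

In particular, the reward in (3.2) is at least $s-t$, with equality on edges.

**Step 2: every positive level matters.** Let $\Sigma$ have law $\mu$. By (3.2), $J(\Sigma)\ge v$. We claim that
$$Z\le\Sigma+\gamma\ \text{ and }\ \mathbb P(Z<\Sigma,\ \Sigma>0)>0\quad\Longrightarrow\quad J(Z)<v. \tag{3.3}$$

Choose $s>0$ and $\epsilon>0$ such that $E=\{\Sigma=s,\ Z\le s-\epsilon\}$ has positive probability. Let $t\in Q$ satisfy $t^+=s$. The event $E'$ that $Y$ has type $t$ and exceeds $s-\epsilon$ also has positive probability.

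Along a simple path from $s\in\mathcal S'$ to $t\in Q$, alternately subtract and add a small mass $\eta>0$, beginning and ending with a subtraction. This turns $P$ into a nonnegative measure $P'$ on the edges, with marginals $\mu-\eta\delta_s$ and $\nu-\eta\delta_t$.

Couple a portion of $E$ of mass $\eta$ with a portion of $E'$ of the same mass. There $Z<Y$, so the reward is zero. Couple the remainder so that the types follow $P'$. By (3.2) and monotonicity of $u$,
$$J(Z)\le\sum P'(s',t')(s'-t')=v-\eta(s-t)<v.$$

**Step 3: the loss.** Put $\delta=\gamma/(2n)$ and
$$\ell_i=1-s_i+(i-1)\delta,\qquad r_i=\ell_i+\delta\quad(1\le i\le n),\qquad M=1+n\delta.$$
Let $I^*$ have the $n$ disjoint layers $[\ell_i,r_i]$.

On $\{\Sigma=s_i\}$ with $i\le n$, let $X$ take the values $\ell_i$ and $r_i$, each with positive probability. Since $\ell_1=0$ and $\mu(1)>1-p'$, we can arrange that $\mathbb P(X=0)=1-p'$. On $\{\Sigma=0\}$, let $X=M$. Set $w_0=1+\pi(I^*)$. Then $Z_{I^*}=\Sigma$.

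For any contract $I$, summing over the positive atoms of $X$ gives
$$\pi(I)=\sum_xq_xI(x),\qquad q_x=(1+\varrho)\big[g(\mathbb P(X\ge x))-g(\mathbb P(X>x))\big]>0.$$
By construction, $\sum_xq_x<1$ and $q_M\ge1-\gamma/4$. Hence
$$I(X)-\pi(I)\le\gamma M/4\le\gamma/2,\qquad\pi(I^*)\le\gamma/2.$$
Since $X\ge1-\Sigma$, every contract satisfies $Z_I\le\Sigma+\gamma$.

**Step 4: uniqueness.** Let $I$ be a solution, so that $J(Z_I)\ge v$. Put $D=I-I^*$ and $d=\sum_xq_xD(x)$. By (3.3), $Z_I\ge\Sigma$ on $\{\Sigma>0\}$. This means that $D\ge d$ at every $\ell_i$ and $r_i$. Also $D(M)\ge D(r_n)\ge d$, because $I^*$ is constant on $[r_n,M]$.

From $D(0)=0$ we get $d\le0$. From $d\ge d\sum_xq_x$ and $\sum_xq_x<1$ we get $d\ge0$. Thus $d=0$, and $D$ vanishes at every atom. Between consecutive atoms $I^*$ has constant slope zero or one, so $I=I^*$ on $[0,M]$. $\square$

Combining both theorems with Proposition A.1 gives the following.

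**Corollary 3.3.** *Fix $\varrho\ge0$, a continuous and strictly increasing $g$, and weights $\beta$. The least number of layers that is sufficient for all goal levels, initial wealths, bounded losses and background risks is $N(\beta)$. In particular:*

1. *$k$ layers are always sufficient if and only if the weights are equal.*
2. *For two goals, the number is $1/\beta_1$ if this is an integer, and $2\lfloor1/\beta_1\rfloor+1$ otherwise.*
3. *For three goals, a finite bound exists if and only if $\beta_1>\beta_3$ or $\beta_1/\beta_2$ is rational.*

**Remark 3.2.** The lower bound does not depend on the loss having atoms. Replace $X$ by $X+\epsilon U$, with $U$ independent and uniform on $(0,1)$, and raise $w_0$ by $(2+\varrho)\epsilon$. For every contract, the new position lies between $Z_I$ and $Z_I+(2+\varrho)\epsilon$. Suppose contracts with fewer than $n$ layers were optimal along a sequence $\epsilon\downarrow0$. By Lemma B.2, a limit of them would solve the original problem with fewer than $n$ layers. So at least $n$ layers are needed for small $\epsilon$.

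**Remark 3.3.** The arithmetic concerns exact optimality. The criterion $\lfloor nu\rfloor/n$ is within $1/n$ below $u$, and its weights are multiples of $1/n$. By Theorem 3.1 and Proposition A.1(ii), some contract with at most $n$ layers is therefore always within $1/n$ of the optimal value.

### 3.3 Numerical examples

Table 1 shows how strongly the count reacts to the weights.

| Weights $\beta$ | $N(\beta)$ |
|---|---|
| $(0.50,\ 0.50)$ | 2 |
| $(0.51,\ 0.49)$ | 3 |
| $(0.49,\ 0.51)$ | 5 |
| $(1/3,\ 1/3,\ 1/3)$ | 3 |
| $(0.33,\ 0.33,\ 0.34)$ | 7 |
| $(0.33,\ 0.34,\ 0.33)$ | 100 |

*Table 1: The largest number of layers that can be needed.*

We next give a small example in which two goals require three layers. Take goals $10$ and $30$ with weights $2/3$ and $1/3$. Let $g(x)=x$, $\varrho=0.1$ and $w_0=32.64$. The background risk equals $0$, $10$ and $20$ with probabilities $0.80$, $0.15$ and $0.05$. Table 2 gives the loss distribution and the contract $I^*$ with layers $[0,1]$, $[11,12]$ and $[22,23]$. Its premium is $2.64$.

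| $x$ | 0 | 1 | 11 | 12 | 22 | 23 | 33 |
|---|---|---|---|---|---|---|---|
| $\mathbb P(X=x)$ | 0.10 | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 | 0.65 |
| $I^*(x)$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 |
| $Z_{I^*}$ | 30 | 30 | 20 | 20 | 10 | 10 | 0 |

*Table 2: A three-layer solution for two goals.*

On the values taken by $Z_{I^*}$ and $Y$, we have $u(z-y)\ge(z-y)/30$. Equality holds at the pairs
$$(0,0),\quad(20,0),\quad(30,0),\quad(30,10),\quad(10,10),\quad(20,20).$$
The masses $0.65$, $0.05$, $0.10$, $0.05$, $0.10$, $0.05$ on these pairs form a coupling. Hence $J(Z_{I^*})=1/6$.

The six pairs form a connected graph, and every contract satisfies $Z_I\le32.64-0.715X<Z_{I^*}+10$. Steps 2 and 4 of the last proof therefore apply, with a shortfall below level $s$ paired with $Y=s-10$. Thus $I^*$ is the unique solution.

## 4 Conclusion

With several goals, a background risk of unknown dependence can change the form of the optimal strategy. For reinsurance under the assumptions of Corollary 3.3, the maximal number of layers is exactly $N(\beta)$. In a complete market satisfying Assumption 2.1, finitely many digital options always suffice, although their number is unbounded already for two goals.

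Three questions remain open. We have not determined the maximal number of digital options for general weights. The markets in Theorem 2.2 are specially constructed, and the count may be smaller in the Black–Scholes model. Finally, when $N(\beta)=\infty$ we have shown that the number of layers is unbounded across problems, but not whether a single problem can require infinitely many.

## Appendix

### A A technical result

Connecting points by steps of several lengths is the standard device in the study of words with several periods (Fine and Wilf, 1965; Tijdeman and Zamboni, 2003). The threshold in part (iv) is the one in Fine and Wilf's theorem for incommensurable periods.

**Proposition A.1.**

- (i) *$N(\beta)\ge k$, with equality if and only if the weights are equal.*
- (ii) *If all weights are multiples of $1/n$, then $N(\beta)\le n$.*
- (iii) *For $k=2$, $N(\beta)=1/\beta_1$ if this is an integer, and $N(\beta)=2\lfloor1/\beta_1\rfloor+1$ otherwise.*
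- (iv) *For $k=3$, $N(\beta)<\infty$ if and only if $\beta_1>\beta_3$ or $\beta_1/\beta_2$ is rational.*

*Proof.* Part (ii) holds because $\mathcal S\subset n^{-1}\mathbb Z$.

For (i), note that $\mathcal S$ contains $\alpha_0,\dots,\alpha_k$. If it has no other points, the $k$ increasing numbers $\alpha_j-\alpha_1\in\mathcal S\setminus\{1\}$ must equal $\alpha_{j-1}$. All weights then equal $\beta_1$. The converse follows from (ii).

The step $\alpha_k=1$ joins only $0$ and $1$. For $k=2$ this gives $\mathcal S=(\beta_1\mathbb Z\cup(1+\beta_1\mathbb Z))\cap[0,1]$, which proves (iii).

For (iv), put $a=\alpha_1$ and $b=\alpha_2$. If $\beta_1/\beta_2$ is rational, then $a,b\in d\mathbb Z$ for some $d>0$. So $\mathcal S\subset d\mathbb Z\cup(1+d\mathbb Z)$ is finite.

Otherwise, consider the irrational rotation of $[0,a+b)$ that sends $s$ to $s+a$ if $s<b$, and to $s-b$ if $s\ge b$. If $a+b\le1$, the infinite orbit of $0$ lies in $\mathcal S$. If $a+b>1$, every step $\pm a$ or $\pm b$ within $[0,1]$ is a step of the rotation or of its inverse. All forward and backward orbits enter $(1,a+b)$. Hence $\mathcal S$ consists of finite orbit segments through $0$ and $1$. Finally, $a+b>1$ is equivalent to $\beta_1>\beta_3$. $\square$

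### B Fréchet problems with several goals

We use Kantorovich duality in the following form (Villani, 2003, Theorem 1.3). For a bounded continuous cost $c\ge0$, the minimum of $\mathbb E[c(Z,Y)]$ over couplings equals the supremum of $\mathbb E[f(Z)]-\mathbb E[h(Y)]$ over bounded continuous $f,h$ with $f(x)-h(y)\le c(x,y)$. The first two lemmas are routine consequences.

**Lemma B.1.** *For every $Z$,*
$$J(Z)=\max_{(\phi,\psi)\in\mathcal D}\big\{\mathbb E[\phi(Z)]-\mathbb E[\psi(Y)]\big\}.$$

*Proof.* Every pair in $\mathcal D$ gives a lower bound for $J(Z)$. For the converse, put $u_n(z)=n\int_z^{z+1/n}u$. These functions are continuous and increasing, are at least $u$, and converge to $u$ pointwise. Duality gives $f_n,h_n$ with
$$f_n(x)-h_n(y)\le u_n(x-y),\qquad\mathbb E[f_n(Z)]-\mathbb E[h_n(Y)]\ge J(Z)-1/n.$$
After subtracting a constant from both, $\inf h_n=0$. Define
$$\phi_n(x)=\inf_y\{h_n(y)+u_n(x-y)\}\ge f_n(x),\qquad\psi_n(y)=\sup_x\big(\phi_n(x)-u_n(x-y)\big)^+\le h_n(y).$$
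Both functions are increasing with values in $[0,1]$. By Helly's theorem, a subsequence converges everywhere. The limit pair satisfies the constraint for $u$ and has value at least $J(Z)$. Since $u$ is right-continuous, the first function may be replaced by its right-continuous version. $\square$

**Lemma B.2.** *Let $Z_n\to Z$ and $Y_n\to Y$ almost surely, and let $(\phi_n,\psi_n)\in\mathcal D$. There exist a subsequence and $(\phi,\psi)\in\mathcal D$ such that $\phi_n\to\phi$ outside a countable set and*
$$\limsup_n\big\{\mathbb E[\phi_n(Z_n)]-\mathbb E[\psi_n(Y_n)]\big\}\le\mathbb E[\phi(Z)]-\mathbb E[\psi(Y)].$$
*In particular, $J$ is jointly upper semicontinuous in the position and the background risk.*

*Proof.* Take pointwise limits $\bar\phi,\bar\psi$ along a subsequence, and put $\phi(x)=\bar\phi(x+)$ and $\psi(y)=\bar\psi(y-)$. This pair lies in $\mathcal D$, by right-continuity of $u$. Monotonicity gives $\limsup\phi_n(Z_n)\le\phi(Z)$ and $\liminf\psi_n(Y_n)\ge\psi(Y)$. Now apply Fatou's lemma, and Lemma B.1 for the last assertion. $\square$

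The next proof adapts the thresholding argument for $\{0,1\}$-valued costs (Villani, 2003, Theorem 1.27). The set $\mathcal S$ is chosen so that rounding commutes with each translation by $\alpha_j$.

**Theorem B.3.** *Suppose $\mathcal S=\{0=s_0<\dots<s_N=1\}$ is finite. Then the maximum in Lemma B.1 is attained by a pair with values in $\mathcal S$. Consequently,*
$$J(Z)=\max_{-\infty\le a_1\le\dots\le a_N\le\infty}\ \sum_{i=1}^N(s_i-s_{i-1})\big[\mathbb P(Z\ge a_i)-\mathbb P(Y>b_i)\big],$$
*where $b_i=\min\{a_l-\xi_{j+1}:\ 0\le j<k,\ s_l=s_i+\alpha_j\}$.*

For $k=1$, this is the Makarov–Rüschendorf bound.

*Proof.* For $\theta\in(0,1)$ and $s\in[s_{i-1},s_i]$, let $R_\theta(s)=s_i$ if $s>s_{i-1}+\theta(s_i-s_{i-1})$, and let $R_\theta(s)=s_{i-1}$ otherwise. The map $R_\theta$ is increasing, fixes $\mathcal S$, and satisfies $\int_0^1R_\theta(s)\,d\theta=s$.

Translation by $\alpha_j$ maps $\mathcal S\cap[0,1-\alpha_j]$ onto $\mathcal S\cap[\alpha_j,1]$, and the endpoints of both intervals lie in $\mathcal S$. Therefore
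$$R_\theta(s+\alpha_j)=R_\theta(s)+\alpha_j,\qquad0\le s\le1-\alpha_j. \tag{B.1}$$

Let $(\phi,\psi)$ be a maximizing pair, and suppose $u(x-y)=\alpha_j$. If $\psi(y)\le1-\alpha_j$, then (B.1) gives $R_\theta(\phi(x))\le R_\theta(\psi(y))+\alpha_j$. Otherwise the same inequality holds because its right-hand side is at least one.

Each rounded pair thus satisfies the constraint and has value at most $J(Z)$. The average of these values over $\theta$ is $J(Z)$, so one of them equals $J(Z)$. Passing to the right-continuous version of the first function proves the first assertion.

An increasing, right-continuous, $\mathcal S$-valued function has the form $\phi(x)=\sum_i(s_i-s_{i-1})\mathbf 1_{\{x\ge a_i\}}$. Its smallest partner in $\mathcal D$ is $\psi(y)=\sup_x(\phi(x)-u(x-y))^+$, which is again $\mathcal S$-valued. By (1.1), for $i\ge1$ we have $\psi(y)\ge s_i$ exactly when $a_l<y+\xi_{j+1}$ for some $j<k$ with $s_l=s_i+\alpha_j$. This is the condition $y>b_i$, and the formula follows. $\square$

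## References

Aumann, R. J. and Perles, M. (1965). A variational problem arising in economics. *Journal of Mathematical Analysis and Applications* 11.

Browne, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Advances in Applied Probability* 31.

Campbell, S., Capponi, A. and Parashar, A. (2026). Portfolio choice with competing precautionary and accumulation goals. arXiv:2606.03158.

Chaudhary, P. and Khandelwal, K. (2026). Sums of two dependent uniform random variables: a characterization by joint tail bounds. arXiv:2610.24197.

Chen, X. and Xu, Z. Q. (2026). α-robust utility maximization with intractable claims: a quantile optimization approach. arXiv:2604.04649.

Chi, Y. and Tan, K. S. (2013). Optimal reinsurance with general premium principles. *Insurance: Mathematics and Economics* 52.

Chi, Y., Xu, Z. Q. and Zhuang, S. C. (2021). Distributionally robust goal-reaching optimization in the presence of background risk. arXiv:2108.04464.

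Das, S. R., Ostrov, D., Radhakrishnan, A. and Srivastav, D. (2022). Dynamic optimization for multi-goals wealth management. *Journal of Banking & Finance* 140.

Fan, J. and Xu, Z. Q. (2026). Optimal insurance design with an intractable claim under dependence ambiguity. arXiv:2612.28862.

Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* 16.

Firpo, S. and Ridder, G. (2019). Partial identification of the treatment effect distribution and its functionals. *Journal of Econometrics* 213.

He, X. D. and Zhou, X. Y. (2011). Portfolio choice via quantiles. *Mathematical Finance* 21.

Li, Y., Xu, Z. Q. and Zhou, X. Y. (2023). Robust utility maximisation with intractable claims. *Finance and Stochastics* 27.

Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications* 26.

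Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability* 14.

Tijdeman, R. and Zamboni, L. (2003). Fine and Wilf words for any periods. *Indagationes Mathematicae* 14.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.
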